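# Principal points of maximal dimension and the limits of the principal subspace theorem

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Rank-one location mixtures of elliptical distributions are constructed whose $k$ principal points span $\min(k-1,p)$ dimensions for every $k$.
- The examples include an open set of skew-normal distributions, with noise arbitrarily close to spherical.
- For these mixtures, with $k$ fixed and small noise, the cost of confining the points to $d$ dimensions is determined up to constants.

*AMS subject classifications:* primary 62H30; secondary 62H25

*Keywords:* Elliptical distribution; Krylov subspace; Location mixtures; Principal points; Self-consistency; Skew-normal distribution

**Abstract**

The $k$ principal points of a centered $p$-variate distribution span at most $\min(k-1,p)$ dimensions. Principal subspace theorems locate them when they span fewer. Tarpey and Loperfido asked whether their theorem for rank-one location mixtures extends from spherical to elliptical noise. We show that dimension reduction can then fail completely. Let the mixing variable be truncated normal, and let the noise have a continuous density generator and a sufficiently small covariance matrix, with no eigenvector orthogonal to the mixing direction. Then, simultaneously for all $k$, every set of $k$ principal points spans exactly $\min(k-1,p)$ dimensions. For fixed $k\ge3$ and noise of fixed shape and scale $\varepsilon\to0$, confining the points to a subspace of smaller dimension $d$ increases the mean squared error by at least a constant times $\varepsilon^{4d}$. A Krylov subspace attains this order, while every proper principal component subspace costs at least order $\varepsilon^4$.

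## 1. Introduction

Principal points are the population version of the centers sought by $k$-means clustering. They are hard to compute, so it is useful to know beforehand that they lie in a small subspace. This paper gives lower bounds on the dimension of such a subspace, and on the error incurred by using one that is too small. We begin with three definitions, in which $X$ is an absolutely continuous $p$-variate random vector with mean zero and finite second moments.

**Definition 1.1.** A *configuration* is a $k\times p$ matrix $y$ with rows $y_1',\dots,y_k'$. Its mean squared error is $\operatorname{mse}(y)=E\min_j\|X-y_j\|^2$. The rows of a minimizer are *$k$ principal points* of $X$ [6].

**Definition 1.2.** Distinct points $\xi_1,\dots,\xi_k$ have *cells* $D_j=\{x:\|x-\xi_j\|\le\|x-\xi_i\|\text{ for all }i\}$. They are *self-consistent* if every cell has positive probability and $E[X\mid X\in D_j]=\xi_j$.

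**Definition 1.3.** The *Krylov subspaces* of a matrix $A$ and a vector $x$ are $\mathcal K_d(A,x)=\operatorname{span}(x,Ax,\dots,A^{d-1}x)$. Their union $\mathcal K(A,x)$ is the smallest $A$-invariant subspace containing $x$.

Principal points exist and are self-consistent [8, Section 4]. Their weighted mean is zero, so they span at most $\min(k-1,p)$ dimensions.

Tarpey and Loperfido [19] studied $X=V+Mu$, where $V$ is spherical, $M$ is a unit vector and $u$ is a scalar independent of $V$. They showed that collinear principal points lie on the line spanned by $M$, applied this to skew-normal distributions, and asked for an extension to elliptical $V$.

Let $V$ be elliptical with covariance matrix $\Sigma$, and let $u$ be truncated normal. We show that the trivial bound $\min(k-1,p)$ is attained for all $k$ at once if $\Sigma$ is small and has no eigenvector orthogonal to $M$ (Theorem 7). Small noise would seem to be the most favorable case for dimension reduction, since $X$ is then concentrated near a line. Yet each additional principal point adds a dimension until the whole space is used. For fixed $k$ we also identify the limiting span and the order of the error incurred in every smaller dimension (Theorem 9).

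Section 2 reviews earlier work. Section 3 proves the dimension bound, and Section 4 proves its quantitative version. Section 5 treats the skew-normal distribution. Section 6 gives an example in which the principal points use the minor principal components in reverse order. Section 7 discusses limitations.

## 2. Prior results

For elliptical distributions, Flury [6] showed that two principal points lie on the first principal component axis. Tarpey, Li and Flury [18] proved that any number of principal points span a leading principal component subspace.

For location mixtures of spherical distributions, the case $k=2$ was treated in [20]. Matsuura and Kurata [14] proved that principal points lie in the mixing subspace whenever the dimension of their span does not exceed the dimension of that subspace. The approach through self-consistency is due to [19]. Non-spherical components were considered in [15] under the allometric extension model, where the component means differ along a common first eigenvector. Our concern is with mixing directions in general position.

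Less is known about the dimension itself. Lower bounds of order $\log k$ hold for Gaussian processes such as Brownian motion [13]. Gou and Long [7] recently proved that three principal points of a standard normal vector form an equilateral triangle. We know of no earlier result that determines the dimension for every $k$ in a family of mixtures of arbitrary dimension $p$.

Several of our tools are borrowed. Lemma 1 applies the elliptical Stein identity of Landsman and Nešlehová [12] to a cell. The resulting graph Laplacian is of the kind used in semi-discrete optimal transport [11]. Lemma 2 is a variant of the rank results for Sylvester equations in [4,9]. The convergence argument in Lemma 4 is standard [16], and the last step of Lemma 8 follows Fleischer's treatment of univariate quantizers [5].

## 3. Main results

Let $p\ge2$, let $M$ be a unit vector, and consider
$$X=V+Mu \tag{1}$$
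under the following standing assumptions.

**(A1)** $V=\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ has covariance matrix $I_p$ and density $h(\|z\|^2)$, with $h$ continuous on $[0,\infty)$.

**(A2)** $u$ is independent of $Z$ and has mean zero. Its density is $f=e^{-\psi}$ on $(b,\infty)$ and zero elsewhere, where $-\infty\le b<0$ and $\psi''$ is continuous and positive.

Such an $f$ is bounded and has exponentially decaying tails. We call $u$ *truncated normal* if $u=\zeta-E\zeta$, where $\zeta$ is a standard normal variable conditioned to exceed some $\tau\in\mathbb R$. The half-normal case is $\tau=0$.

The laws of $Z$ and $u$ are fixed throughout. After a rotation, $M$ may be regarded as fixed too. Put
$$\kappa=\dim\mathcal K(\Sigma,M).$$
This is the number of eigenspaces of $\Sigma$ that are not orthogonal to $M$. Thus $\kappa=1$ for spherical noise. We have $\kappa=p$ exactly when no eigenvector of $\Sigma$ is orthogonal to $M$, which holds for almost every $\Sigma$.

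Let $\Xi$ be a configuration of $k\ge2$ self-consistent points $\xi_1,\dots,\xi_k$, with span $\mathcal S$. Let $J$ be the index of the cell containing $X$, and set
$$\pi_j=P(J=j),\qquad a_j=E[u\mid J=j],\qquad s_j=M'\xi_j .$$
On $\mathbb R^k$ we use the inner product $\langle g,\eta\rangle=\sum_j\pi_jg_j\eta_j$, with norm $\|\cdot\|_\pi$. The vector $a$ and the columns of $\Xi$ are orthogonal to the vector of ones $\mathbf 1$.

Define $h^*(r)=\frac12\int_r^\infty h$. By Fubini's theorem, $\int h^*(\|z\|^2)\,dz=E\|Z\|^2/p=1$. Let $Z^*$ have density $h^*(\|z\|^2)$, and let $\gamma$ be the density of $V^*=\Sigma^{1/2}Z^*$. If $f_V$ is the density of $V$, differentiation gives
$$v f_V(v)=-\Sigma\nabla\gamma(v). \tag{2}$$
In particular, $\gamma$ is continuously differentiable, and its integral over any hyperplane is at most $\int\|\nabla\gamma\|<\infty$. With $f^*(x)=E\gamma(x-Mu)$ and $dS$ denoting $(p-1)$-dimensional measure, define
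$$w_{ij}=\frac1{\|\xi_i-\xi_j\|}\int_{D_i\cap D_j}f^*\,dS,\qquad (Lg)_i=\frac1{\pi_i}\sum_{j\ne i}w_{ij}(g_i-g_j).$$
The matrix $L$ is self-adjoint and nonnegative definite, because
$$\langle Lg,\eta\rangle=\sum_{i<j}w_{ij}(g_i-g_j)(\eta_i-\eta_j). \tag{3}$$

The first two lemmas reduce the problem to bounding $\dim\mathcal K(L,a)$ from below.

**Lemma 1.** *The null space of $L$ is spanned by $\mathbf 1$, and*
$$\Xi=aM'+L\,\Xi\,\Sigma. \tag{4}$$

**Proof.** Condition on $u$, use (2), and apply the divergence theorem on the polyhedron $D_i-Mu$. A cutoff argument justifies this, since $\gamma$ and $\nabla\gamma$ are integrable. The outward normal on $D_i\cap D_j$ is $(\xi_j-\xi_i)/\|\xi_j-\xi_i\|$, so
$$E[V1\{J=i\}]=\Sigma\sum_{j\ne i}w_{ij}(\xi_i-\xi_j).$$
Self-consistency says that $\xi_i=a_iM+E[V\mid J=i]$, which is (4).

Since $h^*$ is nonincreasing and is positive wherever $h$ is, the set $\{\gamma>0\}$ is open and convex and contains $V$ almost surely. Hence $f^*>0$ on the open convex set $O=\{\gamma>0\}+(b,\infty)M$, and $O$ meets the interior of every cell. Any two cells can be joined by a segment in $O$ that avoids all points equidistant from three of the $\xi_j$. Consecutive cells along this segment have $w_{ij}>0$. By (3), $Lg=0$ therefore forces $g$ to be constant. ∎

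**Lemma 2.** *Either $\mathcal S$ contains $\mathcal K(\Sigma,M)$, or the column space of $\Xi$ contains $\mathcal K(L,a)$.*

**Proof.** For $x\in\mathcal S^\perp=\ker\Xi$, equation (4) gives
$$(M'x)\,a+L\,\Xi\,\Sigma x=0.$$
Suppose $M\in\mathcal S$. Then $L\Xi\Sigma x=0$. As $\Xi\Sigma x$ is orthogonal to $\mathbf 1$, Lemma 1 gives $\Sigma x\in\mathcal S^\perp$. Thus $\mathcal S^\perp$ and $\mathcal S$ are $\Sigma$-invariant, and the first alternative holds.

Otherwise $M'x\ne0$ for some $x\in\mathcal S^\perp$. Writing $\mathcal C$ for the column space of $\Xi$, we get $a\in L\mathcal C$. Then (4) gives $\mathcal C\subseteq L\mathcal C$, and comparing dimensions gives $\mathcal C=L\mathcal C$. So $\mathcal C$ is $L$-invariant and contains $a$. ∎

We next evaluate $L$ along lines parallel to $M$. For a configuration $y$ with $M'y_i\ne M'y_j$, put
$$t_{ij}(y,v)=\frac{(y_j-y_i)'\{(y_i+y_j)/2-v\}}{M'(y_j-y_i)}.$$
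At the point $x=v+tM$ we have
$$\|x-y_i\|^2-\|x-y_j\|^2=2M'(y_j-y_i)\,\{t-t_{ij}(y,v)\}. \tag{5}$$
For almost every $v$, the line $t\mapsto v+tM$ lies in no bisecting hyperplane of the $\xi_j$ and contains no point equidistant from three of them. By (5), it visits cells in strictly increasing order of $s_j$. A passage from $D_i$ to $D_j$ at parameter $t$ is called a *crossing* $(i,j,t)$.

**Lemma 3.** *If $s_i\ne s_j$ and $T=t_{ij}(\Xi,V^*)$, then*
$$w_{ij}=\frac{E\big[f(T)\,1\{V^*+TM\in D_i\cap D_j\}\big]}{|s_i-s_j|}. \tag{6}$$
*Consequently, for $\eta\in\mathbb R^k$,*
$$\langle L\eta,\eta\rangle\ \ge\ E\sum_{(i,j,t)}f(t)\,\frac{(\eta_j-\eta_i)^2}{s_j-s_i}, \tag{7}$$
*where the sum is over the crossings of the line through $V^*$. Equality holds if $\eta_j$ is a function of $s_j$.*

**Proof.** In $\int\!\int_{D_i\cap D_j}\gamma(x-tM)f(t)\,dS(x)\,dt$, substitute $v=x-tM$. The Jacobian is $|s_i-s_j|/\|\xi_i-\xi_j\|$, which gives (6). Inserting (6) into (3) and dropping the pairs with $s_i=s_j$ gives (7). The dropped terms vanish if $\eta_j$ is a function of $s_j$. ∎

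We now let the noise tend to zero, first with $k$ fixed. Configurations are labeled so that $M'y_1\le\dots\le M'y_k$.

A univariate log-concave density has exactly one set of $k$ self-consistent points, and these are its principal points [8, Theorem 5.1]. Let $a_1^0<\dots<a_k^0$ be those of $u$. Let $t_j=(a_j^0+a_{j+1}^0)/2$, $1\le j<k$, be the cell boundaries, and let $\pi_j^0$ be the cell probabilities. Define $L^0$ like $L$, using $\pi^0$ and the symmetric weights
$$w^0_{j,j+1}=\frac{f(t_j)}{a^0_{j+1}-a^0_j},\qquad w_{ij}^0=0\quad\text{for }|i-j|>1.$$

**Lemma 4.** *Fix $k$ and let $\Sigma\to0$ along a sequence. Any configurations whose mean squared errors exceed the minimum by $o(1)$ converge to $a^0M'$. For principal points, moreover, $\pi\to\pi^0$, $a\to a^0$ and $L\to L^0$.*

**Proof.** The root mean squared errors of a configuration for $X$ and for $Mu$ differ by at most $(\operatorname{tr}\Sigma)^{1/2}$. The given configurations therefore form a minimizing sequence for $Mu$. Take any subsequence along which each row converges or tends to infinity in norm. By Fatou's lemma, the finite limits form an optimal set of at most $k$ points for $Mu$. The only such set is $\{a_j^0M\}$, which proves the first claim.

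For $y$ near $a^0M'$ and $v$ near $0$, the numbers $t_{j,j+1}(y,v)$ are near $t_j$ and hence strictly increasing in $j$. By (5), the line through $v$ then visits the cells of $y$ in the order $1,\dots,k$, and meets their boundaries only at these parameters. Since $V\to0$ in probability, $\pi\to\pi^0$ and $a\to a^0$. Since $V^*\to0$ in probability, (6) and bounded convergence give $w_{ij}\to w_{ij}^0$. ∎

Call $u$ *$k$-cyclic* if $\dim\mathcal K(L^0,a^0)=k-1$, the largest possible value.

**Lemma 5.** *A truncated normal variable is $k$-cyclic for every $k\ge2$. For a given $k$, any density satisfying (A2) can be made $k$-cyclic by an arbitrarily small smooth perturbation of compact support that preserves (A2).*

**Proof.** We omit the superscript $0$. Put $F_j=f(t_j)$ for $1\le j<k$, and $F_0=F_k=0$. Then $\pi_j(La)_j=F_{j-1}-F_j$. Suppose that, for some $\mu>0$,
$$F_j=\sum_{i>j}\pi_i(a_i+\mu),\qquad 1\le j<k. \tag{8}$$
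These values are positive. Using $\sum_i\pi_ia_i=0$, we obtain
$$a+\mu\mathbf 1-La=(\mu/\pi_1)\,e_1 ,$$
where $e_1$ is the first coordinate vector. The $L$-invariant space $\mathcal K(L,a)+\operatorname{span}(\mathbf 1)$ thus contains $e_1$. Because $L$ is tridiagonal with nonzero entries next to the diagonal, $e_1,Le_1,\dots,L^{k-1}e_1$ is a basis of $\mathbb R^k$. Hence $\dim\mathcal K(L,a)=k-1$.

For truncated normal $u$, take $\mu=E\zeta>0$. Then $(t+\mu)f(t)=-f'(t)$ on $(b,\infty)$, and integration over $(t_j,\infty)$ gives (8).

For general $f$, hold $\pi$ and $a$ fixed. The determinant of $[\mathbf 1,a,La,\dots,L^{k-2}a]$ is a polynomial in $F_1,\dots,F_{k-1}$. It is nonzero at the values (8), so its zero set has empty interior. Choose smooth functions $\varphi_1,\dots,\varphi_{k-1}$, compactly supported in $(b,\infty)$, such that $\varphi_j(t_i)=1\{i=j\}$ and both $\varphi_j(t)$ and $t\varphi_j(t)$ integrate to zero over each cell. For small $\theta_j$, the density $f+\sum_j\theta_j\varphi_j$ satisfies (A2) and has the same $\pi$ and $a$, while $F_j$ becomes $F_j+\theta_j$. ∎

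To obtain one distribution that works for every $k$, we must also let $k$ grow at an arbitrary rate as the noise shrinks. The arrangement of the cells is then unknown, and the next argument does not use it. It uses instead the jump of $f$ at $b$, which prevents $u$ from being approximated by vectors $g$ with $\|Lg\|_\pi$ bounded.

**Lemma 6.** *Let $u$ be truncated normal. If $\Sigma\to0$ and $k\to\infty$ along a sequence, then $\dim\mathcal K(L,a)\to\infty$ for any choice of principal points.*

**Proof.** Construct all the vectors $X$ from the same $(Z,u)$. The minimal mean squared error tends to zero, so $s_J\to u$ in mean square. Since $a_J=E[u\mid J]$ is the best predictor of $u$ from $J$, also $a_J\to u$ in mean square.

Suppose the dimensions are bounded along a subsequence. Passing to a further subsequence, $a$ is a sum of a fixed number of eigenvectors of $L$ with distinct eigenvalues, and each of these eigenvalues converges in $[0,\infty]$. Let $Q$ be the orthogonal projection onto the eigenspaces of those that diverge, and put $g=a-Qa$. Since $\|a\|_\pi^2\le Eu^2$, there is a constant $C$ with
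$$\|Lg\|_\pi\le C. \tag{9}$$

*Step 1: $g_J\to u$ in mean square.* For $R>0$, let $\eta_j=\max\{-R,\min(s_j,R)\}$. At a crossing,
$$(\eta_j-\eta_i)^2/(s_j-s_i)\le\eta_j-\eta_i,$$
and these increments sum to at most $2R$ along a line. Equality in (7) gives $\langle L\eta,\eta\rangle\le2R\sup f$, so $\|Q\eta\|_\pi\to0$. Therefore
$$\limsup\|Qa\|_\pi^2\le\limsup\|a-\eta\|_\pi^2=E(|u|-R)_+^2 .$$
Letting $R\to\infty$ proves the claim. We pass to a subsequence on which $g_J\to u$ and $s_J\to u$ almost surely.

*Step 2: an upper bound near $b$.* Fix $\delta\in(0,1)$ and let $\chi(t)=\min(0,t-b-\delta)$. Now put $\eta_j=\chi(g_j)$. The function $\chi$ is nondecreasing and 1-Lipschitz, so $(\eta_i-\eta_j)^2\le(g_i-g_j)(\eta_i-\eta_j)$. By (3) and (9),
$$\langle L\eta,\eta\rangle\le\langle Lg,\eta\rangle\le C\|\eta\|_\pi.$$
Also $\|\eta\|_\pi^2\to E\chi(u)^2\le\delta^3\sup f$. Hence
$$\limsup\,\langle L\eta,\eta\rangle\le C(\sup f)^{1/2}\,\delta^{3/2}. \tag{10}$$

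*Step 3: a lower bound near $b$.* Let $B=\{z:h(\|z\|^2)>0\}$ and $f_0=\inf_{(b,b+1)}f$. Both $P(Z^*\in B)$ and $f_0$ are positive. Write $J(z,t)$ for the index of the cell containing $\Sigma^{1/2}z+tM$. By Fubini's theorem, for almost every $z\in B$ we have $g_{J(z,t)}\to t$ and $s_{J(z,t)}\to t$ for almost every $t>b$.

Given such a $z$, choose two such values $t_-<t_+$ in $(b,b+\delta)$ with $t_+-t_-\ge\delta/2$, avoiding the countably many crossing parameters. By the Cauchy–Schwarz inequality, the crossings between $t_-$ and $t_+$ eventually contribute at least
$$f_0\,\frac{(\eta_{J(z,t_+)}-\eta_{J(z,t_-)})^2}{s_{J(z,t_+)}-s_{J(z,t_-)}}$$
to the sum in (7). This expression converges to $f_0(t_+-t_-)$. Fatou's lemma gives
$$\liminf\,\langle L\eta,\eta\rangle\ge P(Z^*\in B)\,f_0\,\delta/2 .$$
Since $C$ does not depend on $\delta$, this contradicts (10) for small $\delta$. ∎

We can now prove the main result.

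**Theorem 7.** *Let $X$ satisfy (1) and (A1), with $u$ truncated normal. There is an $\varepsilon_0>0$, depending only on $p$, $h$ and $\tau$, such that the following holds whenever the largest eigenvalue of $\Sigma$ is less than $\varepsilon_0^2$. For every $k$, every set of $k$ principal points either is affinely independent or has a span containing $\mathcal K(\Sigma,M)$.*

*In particular, if also no eigenvector of $\Sigma$ is orthogonal to $M$, then*
$$\dim\mathcal S=\min(k-1,p)\qquad\text{for every }k\ge1 .$$

**Proof.** The case $k=1$ is trivial. We claim that, for all sufficiently small $\Sigma$,
$$\dim\mathcal K(L,a)\ge\min(k-1,p+1) \tag{11}$$
for every $k\ge2$ and every set of $k$ principal points. Otherwise there are counterexamples with $\Sigma\to0$. Along a subsequence, $k$ is constant or tends to infinity. The first case contradicts Lemmas 4 and 5, since linear independence of $a,La,\dots,L^{k-2}a$ is an open condition. The second contradicts Lemma 6.

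Suppose $\mathcal S$ does not contain $\mathcal K(\Sigma,M)$. Lemma 2 and (11) give $p\ge\operatorname{rank}\Xi\ge\min(k-1,p+1)$. Hence $\operatorname{rank}\Xi=k-1$. Since the origin is a convex combination of the points, they are affinely independent. ∎

## 4. The cost of dimension reduction

Theorem 7 concerns exact containment. To measure how well a subspace $\mathcal T$ can do, define
$$\Delta_k(\mathcal T)=\inf_{y_1,\dots,y_k\in\mathcal T}\operatorname{mse}(y)-\min_y\operatorname{mse}(y).$$
A lower bound on $\Delta_k$ requires the error to grow quadratically away from its minimizer. In this section $u$ is any variable satisfying (A2), and $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 8.** *Fix $k\ge2$. There is a $c>0$ such that, for all sufficiently small $\Sigma$, all principal points $\Xi$ and all configurations $y$, labeled as in Section 3,*
$$\operatorname{mse}(y)-\operatorname{mse}(\Xi)\ge c\min\Big\{1,\sum_j\|y_j-\xi_j\|^2\Big\}.$$
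*In particular, the principal points are then unique.*

**Proof.** Put $\delta_j=y_j-\xi_j$ and $\rho^2=\sum_j\|\delta_j\|^2$. If the lemma fails, there is a sequence with $\Sigma\to0$, $\rho>0$ and
$$\operatorname{mse}(y)-\operatorname{mse}(\Xi)=o(\min\{1,\rho^2\}).$$
By Lemma 4, both configurations converge to $a^0M'$, so $\rho\to0$. Self-consistency gives
$$\operatorname{mse}(y)-\operatorname{mse}(\Xi)=\sum_j\pi_j\|\delta_j\|^2-E\,G(V), \tag{12}$$
where
$$G(v)=E\big[\|X-y_J\|^2-\min_i\|X-y_i\|^2\ \big|\ V=v\big].$$

Suppose $v+tM$ lies in $D_i$ but is closer to $y_j$ than to $y_i$. By (5), $t$ lies in the interval $I_{ij}(v)$ with endpoints $t_{ij}(\Xi,v)$ and $t_{ij}(y,v)$. Integrating the absolute value of (5) over this interval shows that the unordered pair $\{i,j\}$ contributes at most
$$|M'(y_j-y_i)|\;|I_{ij}(v)|^2\,\sup_{I_{ij}(v)}f \tag{13}$$
to $G(v)$. The mean value theorem gives $|I_{ij}(v)|\le C(1+\|v\|)\rho$. Hence the event $\|V\|>(\operatorname{tr}\Sigma)^{1/4}$ contributes $o(\rho^2)$ to $EG(V)$.

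For $\|v\|\le(\operatorname{tr}\Sigma)^{1/4}$, the proof of Lemma 4 shows that eventually only the pairs $\{j,j+1\}$ contribute. Differentiating $t_{j,j+1}$ in $y$ at $(a^0M',0)$ gives, uniformly in these $v$,
$$|I_{j,j+1}(v)|=\tfrac12|M'(\delta_j+\delta_{j+1})|+o(\rho).$$
By (13),
$$EG(V)\le\sum_{j<k}\frac{a^0_{j+1}-a^0_j}{2}f(t_j)\big(\|\delta_j\|^2+\|\delta_{j+1}\|^2\big)+o(\rho^2)=\sum_j\beta_j\|\delta_j\|^2+o(\rho^2).$$
Here $\beta_j=(t_j-a_j^0)f(t_j)+(a_j^0-t_{j-1})f(t_{j-1})$, with the first term omitted for $j=k$ and the second for $j=1$.

Put $t_0=b$ and $t_k=\infty$, and integrate the derivative of $(t-a_j^0)f(t)$ over $(t_{j-1},t_j)$. The omitted boundary terms are nonnegative, and $a_j^0$ is the mean of the cell. Hence
$$\beta_j\le\pi_j^0-\int_{t_{j-1}}^{t_j}(t-a_j^0)\{\psi'(t)-\psi'(a_j^0)\}f(t)\,dt<\pi_j^0 .$$
So (12) is eventually at least $c\rho^2$, a contradiction. ∎

**Theorem 9.** *Fix $k\ge2$ and let $u$ be $k$-cyclic, for example truncated normal. Let $\Sigma=\varepsilon^2\Psi$ with $\Psi$ fixed. Write $\mathcal K_d=\mathcal K_d(\Psi,M)$ and $m=\min(k-1,\kappa)$. There are $c,C>0$ such that the following hold for all sufficiently small $\varepsilon$.*

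*(a) The $k$ principal points are unique and span exactly $m$ dimensions. The largest principal angle between their span and $\mathcal K_m$ is at most $C\varepsilon^2$.*

*(b) For $1\le d<m$,*
$$c\,\varepsilon^{4d}\le\inf_{\dim\mathcal T=d}\Delta_k(\mathcal T)\le\Delta_k(\mathcal K_d)\le C\varepsilon^{4d}.$$

*(c) If $k\ge3$ and $\kappa=p$, then $\Delta_k(\mathcal T)\ge c\,\varepsilon^4$ for every proper subspace $\mathcal T$ spanned by eigenvectors of $\operatorname{Cov}(X)$.*

**Proof.** For any subspace $\mathcal T$,
$$c\min\Big\{1,\sum_j\operatorname{dist}^2(\xi_j,\mathcal T)\Big\}\le\Delta_k(\mathcal T)\le\sum_j\operatorname{dist}^2(\xi_j,\mathcal T). \tag{14}$$
The left inequality is Lemma 8. The right one follows by projecting the points onto $\mathcal T$, keeping their cells, and using self-consistency. The sum in (14) is at least $\|\Xi x\|^2$ for every unit vector $x\in\mathcal T^\perp$.

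By Lemma 4, $L$ is bounded as $\varepsilon\to0$. Iterating (4) gives the convergent series
$$\Xi=\sum_{r\ge0}\varepsilon^{2r}(L^ra)(\Psi^rM)'. \tag{15}$$
The vectors $a,La,\dots,L^{k-2}a$ converge to linearly independent limits. Thus, for $0\le d\le k-2$ and every unit vector $x$,
$$\|\Xi x\|\ge c\sum_{r=0}^d\varepsilon^{2r}|M'\Psi^rx|-C\varepsilon^{2d+2}. \tag{16}$$

We first prove (b). If $\dim\mathcal T=d<m$, there is a unit vector $x\in\mathcal K_{d+1}\cap\mathcal T^\perp$. On the unit sphere of $\mathcal K_{d+1}$, the function $\sum_{r\le d}|M'\Psi^rx|$ has a positive minimum. So (16) gives $\|\Xi x\|\ge c\varepsilon^{2d}$, uniformly in $\mathcal T$. In the other direction, (15) gives $\operatorname{dist}(\xi_j,\mathcal K_d)\le C\varepsilon^{2d}$. Both bounds now follow from (14).

In (a), uniqueness is Lemma 8. By (15), $\mathcal S\subseteq\mathcal K(\Psi,M)$, so $1\le\dim\mathcal S\le m$. Since $\Delta_k(\mathcal S)=0$, part (b) forces $\dim\mathcal S=m$. For a unit vector $x\in\mathcal S^\perp$, (16) with $d=m-1$ gives $|M'\Psi^rx|\le C\varepsilon^2$ for all $r<m$. The projection of $x$ onto $\mathcal K_m$ therefore has norm at most $C\varepsilon^2$, which bounds the angle.

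For (c), $\mathcal T^\perp$ contains a unit eigenvector $x$ of $\operatorname{Cov}(X)=\varepsilon^2\Psi+\operatorname{var}(u)MM'$. Then
$$\Psi x+\varepsilon^{-2}\operatorname{var}(u)(M'x)M$$
is a multiple of $x$. If $\varepsilon^{-2}M'x\to0$ along a sequence of such vectors with $\varepsilon\to0$, any limit point is an eigenvector of $\Psi$ orthogonal to $M$. This is impossible when $\kappa=p$. Hence $|M'x|\ge c\varepsilon^2$, and (16) with $d=1$ gives $\|\Xi x\|\ge c\varepsilon^2$. Apply (14). ∎

In the setting of (c), even $p-1$ principal components improve on the line through $M$ by at most a constant factor. By (14) and (15), the plane spanned by $M$ and $\Sigma M$ reduces the excess error from order $\varepsilon^4$ to $O(\varepsilon^8)$. The subspaces $\mathcal K_d$ have the same form as those of partial least squares [10], and $\mathcal K(\Sigma,M)$ is the $\Sigma$-envelope of $\operatorname{span}(M)$ in the sense of [3].

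## 5. Multivariate skewness

Asymmetry is essential to these results. Fix $k$ and let $\Sigma$ be small. If $u$ satisfies (A2) and is symmetric, uniqueness in Lemma 8 makes the principal points symmetric about the origin. They then span at most $\lfloor k/2\rfloor$ dimensions.

The standard asymmetric example is the skew-normal distribution [1]. If $V\sim N_p(0,\Sigma)$ and $\zeta$ is an independent half-normal variable, then $V+\lambda\zeta$ has density
$$2\phi_p(x;\Sigma+\lambda\lambda')\,\Phi(\alpha'x),\qquad \alpha=\frac{\Sigma^{-1}\lambda}{(1+\lambda'\Sigma^{-1}\lambda)^{1/2}}.$$
Here $\phi_p(\cdot\,;\Omega)$ is the $N_p(0,\Omega)$ density and $\Phi$ is the standard normal distribution function. Proposition 6 of [19] concerns $\Sigma=I_p$.

**Corollary 10.** *For each $p\ge2$ there is a $c_p>0$ with the following property. Suppose the largest eigenvalue of $\Sigma$ is less than $c_p\|\lambda\|^2$, and no eigenvector of $\Sigma$ is orthogonal to $\lambda$. Then, for every $k$, every set of $k$ principal points of this skew-normal distribution has affine dimension $\min(k-1,p)$.*

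**Proof.** Center the distribution, divide by $\|\lambda\|$, and apply Theorem 7. ∎

Collinearity can be excluded without any bound on the noise.

**Proposition 11.** *In (1), let $V$ be normal, let $u$ be truncated normal, and let $\kappa=p$. Then no set of $k\ge3$ self-consistent points is collinear. Hence $\dim\mathcal S=\min(k-1,p)$ at every noise level if $k\le3$ or $p=2$.*

**Proof.** Suppose $\mathcal S$ is spanned by a unit vector $x$. Then $\Xi=gx'$ with $g\ne0$, and the cells correspond to $k$ intervals of values of $W=x'X$.

If $M'x=0$, then $J$ is independent of $u$, so $a=0$. Equation (4) becomes $gx'=(Lg)(\Sigma x)'$. Thus $x$ is an eigenvector of $\Sigma$ orthogonal to $M$, contrary to $\kappa=p$.

Let $M'x\ne0$. Given $W=w$, the variable $\zeta$ is $N(\theta,\sigma^2)$ truncated to $(\tau,\infty)$, where $\sigma$ is constant and $\theta$ is a nonconstant affine function of $w$. Its mean is $\theta+\sigma\ell((\tau-\theta)/\sigma)$, where $\ell=\Phi'/(1-\Phi)$. The function $\ell$ is strictly convex [17], and hence so is $H(w)=E[u\mid W=w]$.

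Since $\kappa=p\ge2$, Lemma 2 gives $a=\beta g$ for some scalar $\beta$. Thus $H(W)-\beta W$ has conditional mean zero on each of the $k$ intervals, and so it vanishes at an interior point of each. A strictly convex function has at most two zeros, which contradicts $k\ge3$. ∎

**Remark.** We have restricted attention to nearest-point approximations, and some restriction is needed even for spherical noise. Theorem 3 of [19] is stated for arbitrary self-consistent $Y$ supported on a line, and in that generality it fails.

Take $V\sim N_p(0,I_p)$, $u$ truncated normal, and a unit vector $x$ with $0<|M'x|<1$. With $W$ and $H$ as above,
$$E[X\mid W]=xW+\{M-(M'x)x\}H(W).$$
The function $H$ is strictly monotone and $EH(W)=0$, so it changes sign at some $w_0$. Jensen's inequality gives $H(0)<0$, so $w_0\ne0$. Choose an interval $I$ around $w_0$ that excludes $0$ and satisfies $E[H(W)1_I(W)]=0$. Then $Y=E[X\mid 1_I(W)]$ is a nonzero function of $W$, satisfies $E[X\mid Y]=Y$, and is supported on the oblique line through $x$. The conclusion of [19] for principal points is unaffected, since it also follows from [14].

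## 6. Principal component axes example

Let $V$ be normal and $u$ centered half-normal. Take $M=e_1$ and $\Sigma=\varepsilon^2(A+\theta N)$. Here $A$ is diagonal with entries at least one, $N$ has ones next to the diagonal and zeros elsewhere, and $0\le\theta<1/2$. For $\theta>0$ we have $\mathcal K_d=\operatorname{span}(e_1,\dots,e_d)$ and $\kappa=p$.

First let $A=I_p$. Fix $k\ge3$ and a sufficiently small $\varepsilon$. At $\theta=0$ the noise is spherical, and (15) places the principal points on the line through $M$. The threshold in Theorem 7 does not depend on $\theta$, so for every $\theta\in(0,1/2)$ they span $\min(k-1,p)$ dimensions. An arbitrarily small departure from sphericity thus takes the dimension from its least possible value to its greatest.

Next let $A=\operatorname{diag}(1,2,\dots,p)$ with $p\ge3$. As $\varepsilon\to0$, the first principal component axis of $X$ tends to $e_1$. The others tend to the eigenvectors of the lower right $(p-1)\times(p-1)$ block of $A+\theta N$. For small $\theta$, these are close to $e_p,e_{p-1},\dots,e_2$, in order of decreasing variance. By Theorem 9(a), however, the span of $k\le p$ principal points tends to $\operatorname{span}(e_1,\dots,e_{k-1})$.

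Choose $\theta>0$ small and then $\varepsilon$ small. For all $3\le k\le p$, the span is then as close as we please to that of the first principal component axis and the *last* $k-2$ axes. It is nearly orthogonal to the second axis.

## 7. Discussion

With elliptical noise, a one-dimensional mixing distribution gives no improvement on the trivial bound for the dimension of the principal points. For truncated normal mixing and small noise in general position, that bound is attained for every $k$. For fixed $k$ an approximate principal subspace theorem remains. It uses Krylov subspaces in place of principal components, and no other subspaces of the same dimension improve its order of error.

The results have limitations. The threshold $\varepsilon_0$ comes from a compactness argument and is not explicit. The constants in Theorem 9 depend on $k$, $\Psi$, $h$ and $f$. The excess errors are small in absolute terms, so they do not conflict with the known relative-error guarantees for $k$-means after projection onto principal components [2]. Finally, for noise of arbitrary size we have proved maximal dimension only for normal $V$ with $k\le3$ or $p=2$. Whether it holds for all $k$ and $p$ for almost every skew-normal distribution remains open.
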